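# A SHORT PROOF OF THE LIFT-AND-PROJECT THEOREMS FOR MIXED 0-1 PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balas, Ceria and Cornuéjols showed that one lift-and-project step for each binary variable turns the linear relaxation of a mixed 0-1 program into the convex hull of its feasible points. We prove this theorem from a single observation: a step allows one integrality constraint to be dropped without changing the mixed integer hull. The observation is checked by writing a point as an average of two explicit points. The proof uses no duality and no theory of faces, vertices or unions of polyhedra, and it covers unbounded and empty polyhedra without special cases. Combined with Farkas' lemma, the same observation proves that the specialized cutting plane algorithm of these authors is finite, when the objective is bounded below on the relaxation and the iterates are vertices. Any optimal solution of the cut generating linear program may be used as the cut.

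**Key Words:** Lift-and-project, sequential convexification, mixed 0-1 programming, finite termination.

## 1 Introduction

It has been known since the work of Balas [B74, B79] that the convex hull of a mixed 0-1 set can be formed one variable at a time. Sherali and Adams [SA90] and Lovász and Schrijver [LS91] later reached the integer hull algebraically, by multiplying constraints with binary variables, linearizing and projecting. Balas, Ceria and Cornuéjols [BCC93] joined the two approaches. Their main theorem says that lifting and projecting with respect to some binary variables, one after another, gives exactly the convex hull of the points at which those variables are 0 or 1. Following an idea of Jeroslow [J80], they also obtained a finite cutting plane algorithm.

The usual proof of the main theorem has two parts. The first identifies the result of one algebraic step with the convex hull of two faces. The second shows that these convex hull operations can be composed. It is done either with a lemma on convex hulls and supporting hyperplanes [BCC93, CCZ14] or, for polytopes, by following the vertices, as in Aprile, Conforti and Di Summa [ACD21].

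Here we replace both parts by one lemma. We keep the integrality constraints on the variables *not yet treated*, and show that the convex hull of the resulting mixed integer set never changes. When no integrality constraints remain, this is the theorem. The lemma takes one sentence more than the direct proof for a single step, and it also supplies the separation argument needed for the algorithm. Its ingredients are classical; the simplification comes from the choice of invariant.

Section 2.1 contains the complete proof of the main theorem, and Section 2.2 compares it with earlier proofs. Section 3.1 describes the cutting plane algorithm, and Section 3.2 proves that it terminates. Theorem numbers quoted from [BCC93] are those of the 1991 report.

## 2 Convexification by Projection

Let $K\subseteq\mathbb R^n$ be a polyhedron on which $0\le x_i\le 1$ holds for $i=1,\dots,p$. It may be unbounded or empty. For $L\subseteq K$ and $J\subseteq\{1,\dots,p\}$, write

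$$L[J]:=\{x\in L: x_i\in\{0,1\}\text{ for all } i\in J\},$$

omitting braces when the elements of $J$ are listed. The mixed 0-1 set is $K^0:=K[1,\dots,p]$. Throughout, conv denotes the ordinary convex hull, with no closure taken.

### 2.1 The procedure and its invariant

Let $L=\{x:Ax\ge b\}$ be a polyhedron contained in $K$, and let $j\in\{1,\dots,p\}$. One step of the procedure of [BCC93] is as follows.

1. *Form the products $(1-x_j)(Ax-b)\ge0$ and $x_j(Ax-b)\ge 0$.*

2. *Write $y$ for the vector $x_jx$, and identify $x_j^2$ with $x_j$. This gives the linear system*

$$A(x-y)\ge(1-x_j)\,b,\qquad Ay\ge x_j\,b,\qquad y_j=x_j. \tag{1}$$

3. *Let $P_j(L)$ be the set of all $x$ for which (1) has a solution $y\in\mathbb R^n$.*

As a projection of a polyhedron, $P_j(L)$ is a polyhedron. Adding the two blocks of inequalities in (1) shows that $P_j(L)\subseteq L$. The step can therefore be repeated, with any linear description of the current polyhedron. Put $P_{i_1,\dots,i_r}(K):=P_{i_r}(\cdots P_{i_1}(K)\cdots)$.

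**Theorem 2.1** [BCC93] *For distinct indices $i_1,\dots,i_r\in\{1,\dots,p\}$,*

$$P_{i_1,\dots,i_r}(K)=\operatorname{conv}\big(K[i_1,\dots,i_r]\big).$$

**Corollary 2.2** *$P_j(K)=\operatorname{conv}(K[j])$, $\;P_{1,\dots,p}(K)=\operatorname{conv}K^0$, and $P_i(P_j(K))=P_j(P_i(K))$ for $i\ne j$.*

These statements comprise Theorems 2.1 and 2.2 and Corollaries 2.3 and 2.4 of [BCC93]. They follow from the next lemma.

**Lemma 2.3** *For every polyhedron $L\subseteq K$, every $J\subseteq\{1,\dots,p\}$ and every $j\in\{1,\dots,p\}\setminus J$,*

$$L[J\cup\{j\}]\ \subseteq\ P_j(L)[J]\ \subseteq\ \operatorname{conv}\big(L[J\cup\{j\}]\big).$$

**Proof.** If $x\in L$ and $x_j\in\{0,1\}$, then $y=x_jx$ solves (1). This gives the first inclusion.

Now let $x\in P_j(L)[J]$, and let $y$ solve (1). Since $x\in L$, we are done if $x_j\in\{0,1\}$. Otherwise $0<x_j<1$, and

$$x=(1-x_j)\,z^0+x_j\,z^1,\qquad\text{where}\quad z^0:=\frac{x-y}{1-x_j},\quad z^1:=\frac{y}{x_j}. \tag{2}$$

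System (1) says that $z^0,z^1\in L$, $z^0_j=0$ and $z^1_j=1$. For $i\in J$, the number $x_i\in\{0,1\}$ is an average, with positive weights, of $z^0_i,z^1_i\in[0,1]$, so both equal $x_i$. Hence $z^0,z^1\in L[J\cup\{j\}]$. ∎

**Proof of Theorem 2.1.** By the lemma, $L[J\cup\{j\}]$ and $P_j(L)[J]$ have the same convex hull. Using this $r$ times,

$$\operatorname{conv}\big(K[i_1,\dots,i_r]\big)=\operatorname{conv}\big(P_{i_1}(K)[i_2,\dots,i_r]\big)=\dots=\operatorname{conv}\big(P_{i_1,\dots,i_r}(K)[\emptyset]\big).$$

The last set is $P_{i_1,\dots,i_r}(K)$, since a polyhedron is convex. ∎

Corollary 2.2 consists of the cases $r=1$, $r=p$ and $r=2$.

### 2.2 The connection with earlier proofs

Both calculations in Lemma 2.3 are known. The rescaling (2) underlies Balas' formulation for a union of polyhedra [B74], and Lovász and Schrijver [LS91] use it in homogeneous form. In the literature on hierarchies it is called conditioning on $x_j$, and repeated conditioning is a standard way to prove convergence; see Rothvoß [R13]. That argument is the closest in spirit to ours. The remark about averages in $[0,1]$ is the simplest case of the identity

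$$H\cap\operatorname{conv}X=\operatorname{conv}(H\cap X), \tag{3}$$

valid when the set $X$ lies on one side of the hyperplane $H$. Cornuéjols and Patil [CP26] study this behavior on faces for general cutting plane procedures.

The saving lies in the steps that are no longer needed.

*The single step.* In [BCC93] this is a separate theorem, proved through valid inequalities. That proof distinguishes three cases according to which faces are empty, lifts inequalities from the faces to $K$, and uses the multiplier description of a projection. A second derivation there uses the theorem on unions of polyhedra, with a regularity condition for empty members. Above, the single step is the case $J=\emptyset$ of the lemma.

*The iteration.* Even when the single step is proved by (2), the usual induction ([BCC93]; see also [CCZ14, Section 5.4]) must still simplify a convex hull nested inside another. It splits the inner hull along two hyperplanes, proves and applies (3), and recombines the pieces by the rule $\operatorname{conv}(\operatorname{conv}X\cup\operatorname{conv}Y)=\operatorname{conv}(X\cup Y)$. With our invariant, no convex hull has to be cut by a hyperplane. This entire part is replaced by the sentence on $i\in J$ and a chain of equalities.

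*The vertex proof.* The elementary proof in [ACD21] concerns polytopes and the geometric operation $L\mapsto\operatorname{conv}(L[j])$, and it rests on the representation of a polytope by its vertices. To obtain Theorem 2.1 from it, one must still identify that operation with the projection of (1) and treat unbounded directions. Section 2.1 includes the identification and needs neither vertices nor directions.

These earlier proofs are not long, so the gain is modest when counted in lines. It is larger when the algorithm is included, because the same lemma serves again there.

## 3 The Cutting Plane Algorithm

### 3.1 The procedure

Consider the problem

$$\min\{cx:x\in K^0\}. \tag{MIP}$$

As in [BCC93], we now take $K\subseteq\mathbb R^n_+$. We also assume that $cx$ is bounded below on $K$, which the algorithm needs in order to start. This holds whenever (MIP) has an optimal solution. Indeed, a recession direction of $K$ has its first $p$ components equal to zero, so an improving one could be followed from any point of $K^0$. Under these assumptions, every nonempty polyhedron contained in $K$ has a vertex minimizing $cx$.

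For $L=\{x:Ax\ge b\}\subseteq K$, let $P_j^*(L)$ be the polyhedral cone of all $(\alpha,\beta)$ such that

$$\alpha=uA+u_0e_j=vA+v_0e_j,\qquad \beta\le ub,\qquad\beta\le vb+v_0 \tag{4}$$

for some row vectors $u,v\ge0$ and real numbers $u_0,v_0$. Here $e_j$ is the $j$th unit row vector. Let $S:=\{(\alpha,\beta):\|\alpha\|\le1\}$, where the norm is either $\ell_\infty$ or $\ell_1$. These are Normalizations 3 and 4 of [BCC93].

A cut generated for the variable $x_j$ is called a *$j$-cut*. At iteration $t\ge1$, let $K^t_j$ be given by the inequalities of $K$ and all $i$-cuts with $i\le j$ found in earlier iterations. Thus $K_0^t=K$, and the current relaxation is $K^t:=K^t_p$.

**Specialized Cutting Plane Algorithm** [BCC93]. *For $t=1,2,\dots$:*

1. *If $K^t=\emptyset$, report infeasibility and stop. Otherwise find a vertex $x^t$ of $K^t$ minimizing $cx$. If $x^t\in K^0$, return it and stop.*

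2. *Take the largest $j\le p$ for which $x^t_j$ is fractional, and solve*

$$\max\{\beta-\alpha x^t:(\alpha,\beta)\in P_j^*(K^t_{j-1})\cap S\}. \tag{5}$$

3. *If (5) is unbounded, report infeasibility and stop. Otherwise take any optimal $(\alpha,\beta)$ and add $\alpha x\ge\beta$ as a $j$-cut.*

We have made the infeasibility tests explicit. Problem (5) has the feasible solution $(0,0)$, so it has an optimal solution unless it is unbounded.

### 3.2 Finiteness

**Theorem 3.1** *Let $K\subseteq\mathbb R^n_+$ and let $cx$ be bounded below on $K$. For every choice of optimal vertices in Step 1 and optimal solutions in Step 3, the algorithm stops after finitely many iterations. It returns an optimal solution of (MIP) if $K^0\neq\emptyset$, and reports infeasibility otherwise.*

This contains Theorem 3.1 of [BCC93]; see also [CCZ14, Theorem 5.24]. Besides Lemma 2.3, the proof uses two standard properties of the cone (4), which go back to Balas [B74, B79]. We prove them for completeness.

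**Lemma 3.2** *Let $L=\{x:Ax\ge b\}\subseteq K$ and $j\in\{1,\dots,p\}$.*

*(a) If $(\alpha,\beta)\in P_j^*(L)$, then $\alpha x\ge\beta$ for all $x\in L[j]$.*

*(b) If $x\notin P_j(L)$, then $\alpha x<\beta$ for some $(\alpha,\beta)\in P_j^*(L)\cap S$.*

**Proof.** (a) If $x_j=0$, then $\alpha x=uAx\ge ub\ge\beta$. If $x_j=1$, then $\alpha x=vAx+v_0\ge vb+v_0\ge\beta$.

(b) System (1) has no solution $y$. By Farkas' lemma there are $u,v\ge0$ and $w\in\mathbb R$ with

$$uA=vA+we_j,\qquad \delta:=(1-x_j)\,ub-uAx+x_j\,vb+wx_j>0.$$

Set $\beta:=ub$, $v_0:=ub-vb$, $u_0:=v_0-w$ and $\alpha:=uA+u_0e_j$. Then (4) holds and $\beta-\alpha x=\delta$. A small positive multiple of $(\alpha,\beta)$ lies in $S$. ∎

**Proof of Theorem 3.1.** Fix an iteration $t$, and put $G_i:=K^t_i[i+1,\dots,p]$ for $i=0,\dots,p$. By Lemma 3.2(a), an $i$-cut found at an iteration $s<t$ is valid for $K^s_{i-1}[i]$, which contains $G_{i-1}$. Hence

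$$K^0=G_0\subseteq G_1\subseteq\dots\subseteq G_p=K^t. \tag{6}$$

(i) *If the algorithm stops, its answer is correct.* For Step 1 this follows from $K^0\subseteq K^t$. For Step 3, suppose that some $z\in K^0$ exists. Then $z\in K^t_{j-1}[j]$, so by Lemma 3.2(a) the objective of (5) is at most $\alpha(z-x^t)$. This is bounded on $S$, so (5) is not unbounded.

(ii) *The optimal value of (5) is positive.* Otherwise $x^t\in P_j(K^t_{j-1})$ by Lemma 3.2(b). By the choice of $j$, Lemma 2.3 with $J=\{j+1,\dots,p\}$ then gives $x^t\in\operatorname{conv}G_{j-1}$. Since $x^t$ is a vertex of $K^t\supseteq G_{j-1}$, it belongs to $G_{j-1}$. This is impossible because $x^t_j$ is fractional.

(iii) *The algorithm stops.* Suppose not, and let $j$ be the smallest index chosen infinitely often. The system defining $K^t_{j-1}$ eventually stops changing. From then on, all problems (5) with index $j$ have the same feasible polyhedron. Their sets of optimal solutions are faces of this polyhedron, which has finitely many faces, so two such iterations $s<t$ have the same optimal solutions. The cut added at iteration $s$ is therefore optimal at iteration $t$, and by (ii) it is violated by $x^t$. But it is one of the constraints of $K^t$, a contradiction. ∎

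The division into separation and counting follows [BCC93], where the idea of counting within a finite family of polyhedra is credited to [J80]. Lemma 2.3 and the chain (6) replace the downward induction on extreme points used there. The proof in [BCC93] also takes each cut to be an extreme point of the feasible set of (5). Counting optimal faces makes that requirement unnecessary.
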